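# Purity Forces Least Squares: Characterizing Functional Decompositions and Surrogate Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Many explanation methods split a model into main effects and interactions, or approximate it by a low-order surrogate. Such an explanation is misleading if an interaction or a residual still contains a lower-order effect. The usual remedy is to choose a distribution and apply weighted least squares. In this work, we show that linear methods have no other remedy. We first define *interaction purity* without reference to a loss function. On a finite domain the definition involves only signs, and an effect is pure exactly when it is optimal for at least one smooth fidelity metric. We then prove that, for every dependency structure, a linear surrogate method with pure residuals is a least squares fit with a single weight function that is the same for all models. The theorem covers discrete and continuous features, and it fails for other surrogate classes, even for straight lines. Next, we classify all pure linear decompositions. The jointly pure ones are exactly the generalized functional ANOVA decompositions, and each determines its distribution uniquely. Finally, we prove the corresponding theorem for efficient interaction indices. It follows that Faith-Shap is the only pure index that satisfies the four Shapley axioms.

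## 1 Introduction

A common way to explain a black box model is to write it as a sum of effects of individual features and of groups of features. Such a sum is far from unique, since any main effect can be hidden inside an interaction without changing a prediction. Gevaert and Saeys (2024) show that this ambiguity concerns every removal-based attribution method, because each such method is built on an additive decomposition. They also show that two natural requirements, minimality and idempotence, still allow main effects to be reported as interactions. They leave a definition of *interaction purity* that excludes this behaviour as an open problem.

One answer is to fix a distribution and call an effect pure if it is orthogonal to all lower-order effects (Lengerich et al., 2020). The functional ANOVA decomposition is then pure by definition. Surrogate methods make the same choice: LIME, KernelSHAP and Faith-Shap all start from a weighted squared error (Ribeiro et al., 2016; Lundberg and Lee, 2017; Tsai et al., 2023). However, metrics for the quality of explanations are known to disagree (Tomsett et al., 2020). An argument that starts from one particular loss therefore says little about which method should be selected.

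We start from a requirement on which the losses agree. Suppose that a lower-order effect $\ell$ never has the opposite sign to an effect $h$, and sometimes has the same sign. Moving a small multiple of $\ell$ out of $h$ then makes $h$ smaller under every smooth loss and every positive weighting. We call $h$ *pure* if no such $\ell$ exists. For continuous features we use a quantitative form of this condition.

For a single model, purity is a weak condition. A method can meet it by using a different loss and a different weighting for each model. Our main result is that this freedom disappears when the method is linear:

1. **Surrogates (Theorem 5).** For every dependency structure, a linear surrogate method with pure residuals is one fixed weighted least squares fit.
2. **Decompositions (Theorem 7).** Pure linear decompositions correspond exactly to choices of one weight function for each subset of features. Jointly pure linear decompositions correspond exactly to choices of one distribution, and they are its generalized functional ANOVA decomposition.
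3. **Interaction indices (Theorem 9).** A linear, efficient and pure interaction index is one fixed constrained least squares fit.

These results have three consequences. First, both the squared loss and the underlying distribution of the generalized ANOVA decomposition can be derived from axioms. Second, removing features by imputation gives pure effects only if the features are imputed independently (Corollary 8). Third, purity restores the uniqueness that the Shapley axioms lose for interactions (Corollary 10).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 defines purity, and Section 5 presents the representation theorems. Section 6 discusses their scope. All proofs are collected in Appendix A.

## 2 Related Work

The ANOVA decomposition for independent features is due to Hoeffding (1948). Stone (1994) and Hooker (2007) extend it to dependent features by requiring each component to be orthogonal to its lower-order effects. Chastaing et al. (2012) and Il Idrissi et al. (2023) study its existence, and Ferrere et al. (2026) describe its component spaces through inverse marginal densities. Lengerich et al. (2020) use it to define and compute pure interactions. All of these works take a distribution and its inner product as given. Kuo et al. (2010) and Gevaert and Saeys (2024) study more general decompositions that need no inner product. We characterize the generalized ANOVA decompositions within this larger class.

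The Shapley and Banzhaf values solve least squares problems (Charnes et al., 1988; Hammer and Holzman, 1992). Tsai et al. (2023) *define* faithful interaction indices as weighted least squares fits, and characterize Faith-Shap within that class. The closest earlier result that *derives* least squares for games is that of Ruiz et al. (1998), who axiomatize the symmetric least square values. It concerns order one and assumes symmetry, whereas Theorem 9 holds at every order and without symmetry. Csiszár (1991) derives least squares from consistency axioms on a rule that is defined for all systems of linear constraints. Our hypotheses concern one fixed space of surrogates.

Several of our tools are classical. The quantitative form of purity is the gain-loss ratio of Bernardo and Ledoit (2000). Lemma 2 is their duality result, whose qualitative finite version goes back to Stiemke (1915). For two finite features, Theorem 5 can be deduced from the unique representability of regular matroids (Brylawski and Lucas, 1976). The matroids of general dependency structures are not regular, so a different argument is needed. Our gluing step is related to the compatibility criterion for conditional distributions of Arnold and Press (1989).

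## 3 Notation

Write $[d]=\{1,\dots,d\}$ and $\overline S=[d]\setminus S$, and abbreviate $\{i\}$ to $i$. The domain is $\mathcal X=\prod_i\mathcal X_i$, where each $\mathcal X_i\subseteq\mathbb R$ is an interval or a finite set. We fix a product probability measure $\nu=\bigotimes_i\nu_i$ in which no $\nu_i$ is a point mass. If $\mathcal X$ is finite, we assume that $\nu$ has full support. Expectations refer to $\nu$, and the space of models is $\mathcal F=L^2(\nu)$. A data distribution whose $\nu$-density is bounded away from zero and infinity gives the same space of models. For $\kappa\ge1$, let $W_\kappa$ be the set of measurable functions with values in $[1,\kappa]$.

Let $\mathcal F_S$ be the space of models that depend only on $X_S$, and let $E_S$ be conditional expectation given $X_S$. The operators
$$\Pi_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}E_T$$
are mutually orthogonal projections, and $\mathcal F_S=\bigoplus_{T\subseteq S}\Pi_T\mathcal F$ (Hoeffding, 1948).

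A *dependency structure* is a nonempty antichain $\mathcal S$ of subsets of $[d]$. The models with this structure form the closed subspace $\mathcal F_{\mathcal S}=\sum_{S\in\mathcal S}\mathcal F_S$. The space of *lower-order effects* of $S$ is
$$\mathcal L_S=\sum_{T\subsetneq S}\mathcal F_T=\{f\in\mathcal F_S:\Pi_Sf=0\}.$$

Following Gevaert and Saeys (2024), an *additive decomposition* $G$ is a family of maps $g_S:\mathcal F\to\mathcal F_S$ with $\sum_Sg_S(f)=f$. Its *removal operators* are $P_T=\sum_{S\subseteq\overline T}g_S$. The decomposition is:

- *linear* if every $g_S$ is linear;
- *idempotent* if $g_S\circ g_S=g_S$ and $g_T\circ g_S=0$ for $T\ne S$;
- *minimal* if $g_T(f)=0$ for all $T\supseteq S$ whenever some decomposition of $f$ has this property.

Finally, let $V$ be a closed subspace and $w\in W_\kappa$. The *$w$-least squares fit* of $f$ is the element $p\in V$ that minimizes $\mathbb E[w(f-p)^2]$. It is characterized by $\mathbb E[w(f-p)\ell]=0$ for all $\ell\in V$.

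## 4 Interaction Purity

Consider the effect $h=x_1x_2$. On $\{0,1\}^2$ it is never negative, so part of it belongs to the intercept. On $\{-1,1\}^2$ its signs form a checkerboard. Any nonzero sum of main effects agrees with this pattern at one point and contradicts it at another. The following definition separates these two cases.

**Definition 1 (Purity).** A linear space $\mathcal Z$ of integrable functions is **$\kappa$-balanced** if
$$\mathbb E[Z^+]\le\kappa\,\mathbb E[Z^-]\qquad\text{for all }Z\in\mathcal Z,$$
where $Z^+$ and $Z^-$ are the positive and negative parts of $Z$. A function $h$ is **$\kappa$-pure** relative to a subspace $V$ if $\{h\ell:\ell\in V\}$ is $\kappa$-balanced. It is **pure** if it is $\kappa$-pure for some $\kappa$.

In words, any agreement between $h$ and an effect in $V$ must be offset by a comparable amount of disagreement. Taking $\ell=h$ shows that the only pure element of $V$ is zero. Multiplying $\nu$ by a density that is bounded away from zero and infinity changes only $\kappa$.

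**Lemma 2.** *A space $\mathcal Z$ is $\kappa$-balanced if and only if some $w\in W_\kappa$ satisfies $\mathbb E[wZ]=0$ for all $Z\in\mathcal Z$.*

On a finite domain, both $\nu$ and $\kappa$ can be eliminated. Call $\ell\in V$ a *correction* of $h$ if $h\ell\ge0$ everywhere and $h\ell\ne0$. A *fidelity metric* is a function
$$M(h)=\sum_{\mathbf x}\rho_{\mathbf x}(h(\mathbf x)),$$
where each $\rho_{\mathbf x}$ is differentiable and $t\rho_{\mathbf x}'(t)>0$ for $t\neq0$. Examples are the weighted $\ell^p$ losses with $1<p<\infty$, Huber losses and asymmetric squared losses.

**Proposition 3.** *On a finite domain, the following are equivalent:*

1. *$h$ is pure relative to $V$.*
2. *$h$ has no correction.*
3. *Some fidelity metric satisfies $M(h)\le M(h-\ell)$ for all $\ell\in V$.*

*If $\ell$ is a correction, then every fidelity metric satisfies $M(h-t\ell)<M(h)$ for all sufficiently small $t>0$. If all elements of a linear space are pure, then they are $\kappa$-pure for a common $\kappa$.*

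We can apply Definition 1 to the components of a decomposition either separately or together.

**Definition 4 (Pure decomposition).** A decomposition $G$ is **$\kappa$-pure** if $g_S(f)$ is $\kappa$-pure relative to $\mathcal L_S$ for all $f$ and $S$. It is **jointly $\kappa$-pure** if, for every $f$, the space
$$\Big\{\sum_S\ell_S\,g_S(f):\ \ell_S\in\mathcal L_S\Big\}$$
is $\kappa$-balanced.

Joint purity also excludes changes to several components that act as a correction only in combination. We omit $\kappa$ when its value does not matter.

### 4.1 Examples

The trivial decomposition, which sets $g_{[d]}(f)=f$, is not pure because it reports main effects as interactions. The anchored decomposition on $\{0,1\}^2$ with baseline $(0,0)$ is linear, minimal and idempotent. It is not pure either, since it reports $x_1x_2$ as an interaction.

Next, consider the partial dependence decomposition on $\{-1,1\}^2$, for a reference distribution with centered features and correlation $r\ne0$. For $f=x_1x_2$ it gives $g_\emptyset(f)=r$ and $g_1(f)=-r$. The main effect is a nonzero constant, so it is not pure.

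Finally, the generalized ANOVA decomposition of a distribution proportional to $w\nu$, with $w\in W_\kappa$, is defined by
$$\mathbb E[w\,\ell\,g_S(f)]=0\qquad\text{for all }f,\ S\text{ and }\ell\in\mathcal L_S.\tag{1}$$
By Lemma 2, it is jointly $\kappa$-pure.

## 5 Representation Theorems

We first treat surrogate methods. We then use the result to classify decompositions, and finally turn to efficient interaction indices.

### 5.1 Surrogate Methods

A *surrogate method* for a dependency structure $\mathcal S$ is a map $Q:\mathcal F\to\mathcal F_{\mathcal S}$. If $\mathcal S$ consists of the singletons, then $Qf$ is a generalized additive model. If $\mathcal X=\{0,1\}^d$ records which features are present, then $Qf$ is a local explanation of the kind produced by LIME.

**Theorem 5 (Surrogate Representation Theorem).** *Let $\mathcal S$ be a dependency structure, let $Q:\mathcal F\to\mathcal F_{\mathcal S}$ be linear, and let $\kappa\ge1$. The following are equivalent:*

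1. *For every $f$, the residual $f-Qf$ is $\kappa$-pure relative to $\mathcal F_{\mathcal S}$.*
2. *For every $f$ there is a $w\in W_\kappa$ such that $Qf$ is the $w$-least squares fit of $f$.*
3. *There is a $w\in W_\kappa$ such that, for every $f$, $Qf$ is the $w$-least squares fit of $f$.*

*Two weights define the same $Q$ if and only if their ratio depends only on $X_K$, where $K=\bigcap_{S\in\mathcal S}S$.*

The content of the theorem is the exchange of quantifiers between statements 2 and 3, with no loss in $\kappa$. On a finite domain, Proposition 3 turns it into a dichotomy: *either a linear surrogate method is a weighted least squares fit, or there is a model on which a single correction improves it under every fidelity metric.*

The theorem also holds if $\nu$ merely has the same null sets as a product measure, provided that $\mathcal F_{\mathcal S}$ is replaced by its closure (Remark 13). This includes all nondegenerate Gaussian distributions.

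Linearity is needed, as the $\ell^4$ fit on a finite domain shows. The assumption that the surrogates form a space $\mathcal F_{\mathcal S}$ is needed as well.

**Example 6.** Let $t\in\{1,2,3,4\}$, $V=\operatorname{span}(1,t)$ and $U=\operatorname{span}(1,t^2)$. Every $\ell\in V$ has the same signs as some $u\in U$. Hence no $h\in U^\perp$ has a correction. It follows that $U^\perp$ is a complement of $V$, and the projection onto $V$ along $U^\perp$ has pure residuals.

If this projection were a $w$-least squares fit, then $U=wV$. We could write $1=w(a+bt)$ and $t^2=w(c+et)$, so $t^2(a+bt)-c-et$ would have four roots. This forces $a=b=0$, a contradiction. The theorem is therefore false for fitting a straight line to four points.

### 5.2 Additive Decompositions

**Theorem 7 (Decomposition Representation Theorem).** *Let $G$ be an additive decomposition.*

1. *If $G$ is pure, then it is minimal. If it is also linear, then it is idempotent.*
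2. *$G$ is linear and $\kappa$-pure if and only if there are weights $w_S\in W_\kappa\cap\mathcal F_S$ such that*
$$\mathbb E[w_S\,\ell\,g_S(f)]=0\qquad\text{for all }f,\ S\text{ and }\ell\in\mathcal L_S.\tag{2}$$
*Every family of such weights defines exactly one decomposition. The decomposition determines each $w_S$ up to a constant factor.*
3. *$G$ is linear and jointly $\kappa$-pure if and only if it satisfies (1) for some $w\in W_\kappa$. The probability distribution proportional to $w\nu$ is then unique.*

Part 1 shows that purity implies the two properties that Gevaert and Saeys (2024) found to be too weak. Part 2 lists all linear decompositions that are pure. In part 3, the distributions obtained as $\kappa$ varies are exactly those with a density bounded away from zero and infinity. This is the class studied by Stone (1994). On a finite domain, the proof allows $\kappa$ to depend on $f$ in the hypotheses, which then involve no distribution at all.

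Marginal, conditional and interventional removal all average the model over imputed feature values. Their removal operators are therefore linear and *positive*: $f\ge0$ implies $P_Tf\ge0$.

**Corollary 8.** *A pure linear decomposition with positive removal operators is the ANOVA decomposition of a product distribution.*

In particular, for dependent features, no imputation scheme gives both pure effects and an intercept equal to the average prediction.

### 5.3 Efficient Interaction Indices

Let $N=[d]$. A *game* is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. For nonempty $S$, the unanimity game $v_S$ equals $1$ on supersets of $S$ and $0$ elsewhere. An *interaction index of order $k$* assigns a number $\phi_S(v)$ to each $S$ with $1\le|S|\le k$. It thereby defines the surrogate
$$Qv=\sum_S\phi_S(v)\,v_S\ \in\ \mathcal G_k:=\operatorname{span}\{v_S:1\le|S|\le k\}.$$
The four Shapley axioms are:

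- **Linearity:** $Q$ is linear.
- **Efficiency:** $(Qv)(N)=v(N)$.
- **Null:** if $v$ does not depend on player $i$, then $\phi_S(v)=0$ whenever $i\in S$.
- **Anonymity:** $Q$ commutes with permutations of the players.

The residual of an efficient index is a function on $\mathcal C=2^N\setminus\{\emptyset,N\}$. A correction should preserve Efficiency. We therefore call an efficient index *pure* if each residual $v-Qv$ is pure relative to
$$V_k=\{\ell\in\mathcal G_k:\ell(N)=0\}\subseteq\mathbb R^{\mathcal C}.$$
Since $\mathcal C$ is not a product set, Theorem 5 does not apply. Its conclusion nevertheless holds.

**Theorem 9 (Index Representation Theorem).** *Let $1\le k\le d-1$. An index of order $k$ is linear, efficient and pure if and only if there is a function $w:\mathcal C\to(0,\infty)$ such that, for every game $v$,*
$$Qv=\operatorname*{arg\,min}_{p\in\mathcal G_k,\ p(N)=v(N)}\ \sum_{T\in\mathcal C}w(T)\big(v(T)-p(T)\big)^2.$$

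Faith-Shap is the index with $w(T)\propto(|T|-1)!\,(d-|T|-1)!$, and it satisfies the four axioms (Tsai et al., 2023). Theorem 9 allows us to characterize it without assuming least squares.

**Corollary 10.** *Let $1\le k\le d-2$. Faith-Shap is the only pure index of order $k$ that satisfies Linearity, Efficiency, Null and Anonymity.*

Any other index with these four properties therefore has a game on which one correction improves every fidelity metric. For $k\ge2$, this includes the Shapley-Taylor index (Sundararajan et al., 2020).

## 6 Conclusions & Future Work

We have defined interaction purity without choosing a loss, and determined all linear decompositions, surrogate methods and efficient indices that satisfy it. In each case the answer is weighted least squares. For a user who wants linearity and purity, selecting a method reduces to selecting weights.

Two limits of scope should be noted. First, our fidelity metrics are smooth sums of pointwise errors, and do not include scores based on feature rankings. Second, they give each point a finite positive weight. Methods that fit additional points exactly, such as the anchored decomposition and the Shapley-Taylor index, are impure in this sense, although exactness can be desirable for other reasons. Theorem 9 handles the two exact points that Efficiency requires. It remains open which other sets of exact or ignored points allow a representation theorem. An answer would also cover data with non-rectangular support.

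## Appendix A. Proofs of Theorems and Propositions

### A.1 Purity

**Proof of Lemma 2.** If $w$ exists, then
$$\mathbb E[Z^+]\le\mathbb E[wZ^+]=\mathbb E[wZ^-]\le\kappa\,\mathbb E[Z^-].$$

Conversely, the functional
$$\pi(Z)=\kappa\,\mathbb E[Z^+]-\mathbb E[Z^-]=\max_{w\in W_\kappa}\mathbb E[wZ]$$
is sublinear on $L^1$. Balance, applied to $-Z$, shows that $\pi\ge0$ on $\mathcal Z$. By the Hahn-Banach theorem, there is a linear functional $L\le\pi$ that vanishes on $\mathcal Z$. It is bounded, so $L(Z)=\mathbb E[wZ]$ for some bounded $w$. Applying $L\le\pi$ to indicators and their negatives gives $1\le w\le\kappa$. ∎

**Proof of Proposition 3.** If $h$ has no correction, then $\mathbb E[Z^-]>0$ on the unit sphere of the finite-dimensional space $hV$. Compactness gives 2 ⇒ 1. Lemma 2 gives 1 ⇒ 3, with a weighted squared loss.

If $\ell$ is a correction, then the derivative of $M(h-t\ell)$ at $t=0$ is
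$$-\sum_{\mathbf x}\rho'_{\mathbf x}(h(\mathbf x))\,\ell(\mathbf x)<0,$$
because $\rho'_{\mathbf x}(s)$ has the sign of $s$, also for $s=0$. This proves 3 ⇒ 2 and the statement about corrections.

Finally, let $H$ be a linear space of pure functions. Its intersection with each closed orthant is a cone with finitely many generators $h_j$. If $h=\sum_jt_jh_j$ with $t_j\ge0$, then $(h\ell)^\pm=\sum_jt_j(h_j\ell)^\pm$. The largest constant needed by a generator of one of these finitely many cones therefore works for all of $H$. ∎

### A.2 Two Lemmas

The first lemma shows that purity passes to orthogonal complements with the same constant. It holds on any probability space.

**Lemma 11.** *Let $V\subseteq L^2$ be a closed subspace, and let $H$ be a subspace with $V+H=L^2$. Assume that every $h\in H$ is $\kappa$-pure relative to $V$. Then $H$ is closed and $V\cap H=\{0\}$. Moreover, with $U=H^\perp$ and $Y=V^\perp$:*

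1. *For each $\ell\in V$ there is a $w\in W_\kappa$ with $w\ell\in U$, and every element of $U$ has this form.*
2. *For each $h\in H$ there is a $w\in W_\kappa$ with $wh\in Y$, and every element of $Y$ has this form.*

**Proof.** Put $c=(\kappa-1)/(\kappa+1)$. A linear space is $\kappa$-balanced exactly when $|\mathbb EZ|\le c\,\mathbb E|Z|$ for all its elements. Let $a$ be a positive function with $\log a$ bounded. For $\ell\in V$ and $h\in H$, the Cauchy-Schwarz inequality gives
$$|\langle a\ell,h/a\rangle|\le c\,\mathbb E|\ell h|\le c\,\|a\ell\|\,\|h/a\|.$$
Consequently,
$$\|a\ell+h/a\|^2\ge(1-c^2)\max\big(\|a\ell\|^2,\|h/a\|^2\big).\tag{3}$$
For $a=1$, this shows that $V\cap H=\{0\}$ and that the projection onto $V$ along $H$ is bounded. Its kernel $H$ is therefore closed.

For $0\le t\le1$, define $J_t:V\times H\to L^2$ by $J_t(\ell,h)=a^t\ell+a^{-t}h$. This family is norm-continuous in $t$, and by (3) it is uniformly bounded below. If $J_s$ is invertible, a Neumann series shows that $J_t$ is invertible for all $t$ within a fixed distance of $s$. Since $J_0$ is invertible, so is $J_1$. Thus
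$$L^2=aV\oplus H/a.$$

Let $R$ be the projection onto $aV$ along $H/a$. By (3), $\|R\|^2\le(1-c^2)^{-1}$. Its adjoint is the projection onto $aU$ along $Y/a$. For unit vectors $u'\in aU$ and $y'\in Y/a$, we obtain
$$1=\big\|R^*(u'-\langle u',y'\rangle y')\big\|^2\le\frac{1-\langle u',y'\rangle^2}{1-c^2}.$$
Hence $|\langle u',y'\rangle|\le c$. For all $u\in U$ and $y\in Y$, it follows that
$$|\mathbb E[uy]|\le c\,\|au\|\,\|y/a\|\le\frac c2\,\mathbb E\big[a^2u^2+y^2/a^2\big].$$
Now let $a^2$ be $|y|/|u|$ truncated to $[1/n,n]$, with $a=1$ where $u=y=0$. As $n\to\infty$, the integrand tends to $2|uy|$ and is dominated by $u^2+y^2$. We conclude that
$$|\mathbb E[uy]|\le c\,\mathbb E|uy|.$$

The spaces $\ell H$, $hV$, $uY$ and $yU$ are thus all $\kappa$-balanced. Lemma 2, applied to the first two, gives the first halves of statements 1 and 2. Applied to $uY$, it gives a $w$ with $wu\in V$. Then $u=(\kappa/w)(wu/\kappa)$ has the required form. The argument for $yU$ is identical. ∎

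The second lemma is where the dependency structure is used. A *grid* is a product $\Gamma$ of $d$ two-point sets. We write $\mathcal F_S(\Gamma)$ and $\mathcal F_{\mathcal S}(\Gamma)$ for the corresponding spaces of functions on $\Gamma$.

**Lemma 12.** *Let $\Gamma$ be a grid and $\mathcal S$ a dependency structure.*

1. *If $S\in\mathcal S$ and $\ell\in\mathcal F_{\mathcal S}(\Gamma)$ vanishes outside a set $\{\mathbf x_S=\mathbf a\}$, then $\ell$ is constant on that set.*
2. *Let $q_S$, for $S\in\mathcal S$, be positive functions on $\Gamma$. Assume that every element of $\sum_Sq_S\mathcal F_S(\Gamma)$ has the same zeros as some element of $\mathcal F_{\mathcal S}(\Gamma)$. Then*
$$\log(q_S/q_{S'})\in\mathcal F_S(\Gamma)+\mathcal F_{S'}(\Gamma)\qquad\text{for all }S,S'\in\mathcal S.$$

**Proof.** Identify $\Gamma$ with $\{0,1\}^d$. Any point can be chosen to be $\mathbf 1=(1,\dots,1)$. The space $\mathcal F_{\mathcal S}(\Gamma)$ is spanned by the monomials $x^T=\prod_{i\in T}x_i$ with $T$ contained in a member of $\mathcal S$. The coefficient of $x^T$ in a function is an alternating sum of its values at the indicator vectors of subsets of $T$. This gives the following fact.

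(∗) If $\ell$ vanishes wherever $x^A=x^B=0$, then every monomial $x^T$ of $\ell$ has $T\supseteq A$ or $T\supseteq B$.

Since $\mathcal S$ is an antichain, taking $A=B=S$ proves statement 1.

For statement 2, let $S\ne S'$ and $\psi=\log(q_S/q_{S'})$. First choose $t$ such that
$$u=q_Sx^S-t\,q_{S'}x^{S'}$$
vanishes at $\mathbf 1$. Let $\ell\in\mathcal F_{\mathcal S}(\Gamma)$ have the same zeros. By (∗), $\ell$ is a combination of $x^S$ and $x^{S'}$. Since $\ell(\mathbf 1)=0$, it vanishes wherever $x^{S\cup S'}=1$. The same is then true of $u$, so $\psi$ is constant on that set. As the point $\mathbf 1$ was arbitrary, $\psi$ depends only on $\mathbf x_{S\cup S'}$.

Next, let $i\in S\setminus S'$ and $j\in S'\setminus S$. Consider the square on which all coordinates other than $i$ and $j$ equal $1$. Choose positive functions $\alpha(x_i)$ and $\beta(x_j)$ such that
$$u=q_S\,\alpha(x_i)\,x^{S\setminus i}-q_{S'}\,\beta(x_j)\,x^{S'\setminus j}$$
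vanishes at the three corners $(0,0)$, $(0,1)$ and $(1,0)$. This is possible: setting $\alpha(0)=1$ determines $\beta(0)$, $\beta(1)$ and $\alpha(1)$ in turn.

Again let $\ell$ have the same zeros as $u$. By (∗), a monomial of $\ell$ that contains both $i$ and $j$ would contain $S\cup j$ or $S'\cup i$. Neither set lies in a member of $\mathcal S$. So the mixed difference of $\ell$ in $i$ and $j$ is zero, and $\ell$ also vanishes at the fourth corner. The same holds for $u$, which gives $\psi=\log\beta-\log\alpha$ on the square.

Since $\mathbf 1$ was arbitrary, the mixed difference of $\psi$ in $i$ and $j$ vanishes everywhere. Every monomial of $\psi$ therefore lies within $S$ or within $S'$. ∎

### A.3 Surrogate Methods

**Proof of Theorem 5.** Statements 1 and 2 are equivalent by Lemma 2, and 3 implies 2. Assume statement 1. Put $V=\mathcal F_{\mathcal S}$, $H=\{f-Qf:f\in\mathcal F\}$ and $U=H^\perp$, so that Lemma 11 applies. We must find $w\in W_\kappa$ with $wV\subseteq U$.

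*Step 1: a weight for each $S\in\mathcal S$.* Take a finite measurable partition of $\mathcal X_S=\prod_{i\in S}\mathcal X_i$. For each cell $A$, Lemma 11 gives $w_A\in W_\kappa$ with $w_A1_A\in U$. The set
$$\{w\in W_\kappa:\ w1_A\in U\text{ for every cell }A\}$$
thus contains $\sum_Aw_A1_A$. It is closed, bounded and convex in $L^2$, and hence weakly compact. It shrinks when the partition is refined. The sets for all partitions therefore have a common element $q_S$. By density of simple functions,
$$q_S\mathcal F_S\subseteq U.$$

*Step 2: restriction to grids.* Consider the functions $u=\sum_Sq_S\alpha_S$, where each $\alpha_S$ is a finite rational combination of indicators of dyadic cells in $\mathcal X_S$. There are countably many, and they all lie in $U$. By Lemma 11, each equals $w_u\sum_S\ell_{u,S}(\mathbf x_S)$ almost everywhere, with $w_u\in W_\kappa$.

Fix versions of all these functions, with $q_S$ and $w_u$ in $[1,\kappa]$ everywhere. Let $\mathcal X_0$ be a set of full measure on which all the identities hold. For every grid $\Gamma\subseteq\mathcal X_0$, we claim that
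$$\sum_Sq_S\mathcal F_S(\Gamma)\subseteq\{w\ell:\ w\in[1,\kappa]^\Gamma,\ \ell\in\mathcal F_{\mathcal S}(\Gamma)\}.\tag{4}$$
Indeed, dyadic cells separate points, so the restrictions of the functions $u$ are dense in the left side. They belong to the right side, which is closed.

Almost every pair $(\mathbf x,\mathbf y)$ lies in a grid contained in $\mathcal X_0$. To see this, extend the pair to an independent sequence $\mathbf x^1,\mathbf x^2,\dots$ with law $\nu$. Each of the countably many points $(x_1^{n_1},\dots,x_d^{n_d})$ has law $\nu$, so almost surely they all lie in $\mathcal X_0$. Also, almost surely every coordinate takes at least two values along the sequence.

*Step 3: gluing the weights.* Let $\psi=\log(q_S/q_{S'})$. By (4) and Lemma 12, almost every pair satisfies
$$\psi(\mathbf x)=\psi(\mathbf x_S,\mathbf y_{\overline S})+\psi(\mathbf x_{S'},\mathbf y_{\overline{S'}})-\psi(\mathbf x_{S\cap S'},\mathbf y_{\overline{S\cap S'}}).$$
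Integrating over $\mathbf y$ gives $\psi\in\mathcal F_S+\mathcal F_{S'}$. It follows that
$$\Pi_T\log q_S=\Pi_T\log q_{S'}\qquad\text{if }T\not\subseteq S\text{ and }T\not\subseteq S'.$$
For each $T\not\subseteq K$, choose $S(T)\in\mathcal S$ that does not contain $T$, and define
$$\log w=\sum_{T\not\subseteq K}\Pi_T\log q_{S(T)}.$$
This function is bounded. For every $S\in\mathcal S$ and $T\not\subseteq S$, we have $\Pi_T\log(w/q_S)=0$. So $\log(w/q_S)$ is a bounded function of $X_S$, and $w\mathcal F_S=q_S\mathcal F_S\subseteq U$. Summing over $S$ gives $wV\subseteq U$.

*Step 4: the constant $\kappa$.* Remove a null set from $\mathcal X_0$ so that each $w/q_S$ depends only on $\mathbf x_S$ there. The left side of (4) is then $w\mathcal F_{\mathcal S}(\Gamma)$.

Call a minimal nonempty support of an element of $\mathcal F_{\mathcal S}(\Gamma)$ a *circuit*. Suppose that the support of $\ell$ is a circuit. By (4), $w\ell=w'\ell'$ with $w'\in[1,\kappa]^\Gamma$, and minimality makes $\ell'$ proportional to $\ell$. Hence the values of $w$ on a circuit differ by a factor of at most $\kappa$.

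The minimal nonempty supports in a linear space are the circuits of a matroid. In a matroid, being equal or lying in a common circuit is an equivalence relation (Oxley, 2011, Section 4.1). By Lemma 12, each set $\{\mathbf x_S=\mathbf a\}$ with $S\in\mathcal S$ is a circuit. Two points that differ only in a coordinate $i\notin K$ lie in such a set. By transitivity, any two points that agree on $K$ lie in a common circuit.

We conclude that $w(\mathbf x)\le\kappa\,w(\mathbf x_K,\mathbf y_{\overline K})$ for almost every pair. Let
$$b(\mathbf x_K)=\operatorname*{ess\,inf}_{\mathbf y}\,w(\mathbf x_K,\mathbf y_{\overline K}).$$
Then $w/b\in W_\kappa$. Since $V/b=V$, this weight proves statement 3.

*Step 5: uniqueness.* The residuals of the $w$-least squares fit form the space $(wV)^\perp$. Two weights therefore give the same fit exactly when their ratio $r$ satisfies $rV=V$. This holds if $r\in\mathcal F_K$.

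Conversely, suppose that $rV=V$. The argument of Step 2 gives $r\mathcal F_S(\Gamma)\subseteq\mathcal F_{\mathcal S}(\Gamma)$ for all grids in a set of full measure. By statement 1 of Lemma 12, $r(\mathbf x)=r(\mathbf x_S,\mathbf y_{\overline S})$ for almost every pair and every $S\in\mathcal S$. Hence $r\in\bigcap_S\mathcal F_S=\mathcal F_K$. ∎

**Remark 13.** Suppose that $\nu$ only has the same null sets as a product measure $\lambda$, and let $V$ be the closure of $\mathcal F_{\mathcal S}$. The proof needs two changes. First, sample grids and compute the projections $\Pi_T$ using $\lambda$. These projections are applied only to bounded functions. Second, in Step 2 write each of the countably many elements of $V$ as an almost everywhere limit of elements of $\mathcal F_{\mathcal S}$, and require convergence on $\mathcal X_0$. The restrictions to grids then still lie in $\mathcal F_{\mathcal S}(\Gamma)$.

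### A.4 Additive Decompositions

**Proof of Theorem 7.** *Parts 1 and 2.* Let $G$ be pure. Suppose that some decomposition of $f$ has no component indexed by a superset of $S$. Then $\Pi_Tf=0$ for all $T\supseteq S$. If $T\supseteq S$ were maximal with $g_T(f)\ne0$, we would have $\Pi_Tg_T(f)=\Pi_Tf=0$. So $g_T(f)$ would be a pure element of $\mathcal L_T$, and hence zero. This proves minimality.

Now let $G$ be linear and $\kappa$-pure. Put $w_\emptyset=1$ and fix $S\ne\emptyset$. By minimality, the map $f\mapsto f-g_S(f)$ sends $\mathcal F_S$ to $\mathcal L_S$. It is a linear surrogate method on $\mathcal X_S$ for the dependency structure $\{S\setminus i:i\in S\}$, whose intersection is empty. Theorem 5 gives a weight $w_S\in W_\kappa$, unique up to a constant, such that (2) holds for $f\in\mathcal F_S$.

For general $f$, put $h=g_S(f)$. The function $h-g_S(h)=g_S(f-h)$ lies in $\mathcal L_S$ and is pure. Hence $g_S(f)=g_S(h)$, and (2) holds for $f$ as well.

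Conversely, given weights $w_S$, define
$$H_S=\{h\in\mathcal F_S:\ w_Sh\perp\mathcal L_S\}.$$
Then $\mathcal F_S=\mathcal L_S\oplus H_S$, and induction gives $\mathcal F=\sum_SH_S$. This sum is direct. Indeed, if $\sum_Sh_S=0$ and $T$ is maximal with $h_T\ne0$, then $\Pi_Th_T=0$, so $h_T\in\mathcal L_T\cap H_T=\{0\}$.

The projections of this direct sum thus form the only decomposition that satisfies (2). They are linear and idempotent. They are bounded because the spaces $H_S$ are closed. Lemma 2 shows that the decomposition is $\kappa$-pure.

*Part 3.* If (1) holds, then (2) holds with $w_S=E_Sw$. So $G$ is linear, and it is jointly $\kappa$-pure by Lemma 2. The distribution is unique because $w_{[d]}$ is unique up to a constant.

Conversely, let $G$ be linear and jointly $\kappa$-pure, with weights $w_S$ as in part 2. Fix $S\ne\emptyset$ and $i\notin S$. Put $R=S\cup i$ and
$$m(\mathbf x_S)=\int w_R(\mathbf x_S,t)\,d\nu_i(t).$$
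We will show that $m/w_S$ is constant. Downward induction then shows that each $w_S$ is proportional to $E_Sw_{[d]}$, so (1) holds with $w=w_{[d]}$.

Call $\mathbf a\in\mathcal X_S$ *regular* if its dyadic cells all have positive measure and the averages of
$$|w_S(\cdot)-w_S(\mathbf a)|\qquad\text{and}\qquad\int|w_R(\cdot,t)-w_R(\mathbf a,t)|\,d\nu_i(t)$$
over these cells tend to zero. Almost every point is regular. This follows by applying martingale convergence to $|w_S-e|$ and to $\|w_R(\mathbf x_S,\cdot)-e\|_{L^1(\nu_i)}$, with $e$ ranging over countable dense subsets of $\mathbb R$ and $L^1(\nu_i)$ respectively.

Let $\mathbf a$ and $\mathbf b$ be regular points that differ exactly in coordinate $j$. Let $A=\prod_lA_l$ and $B=\prod_lB_l$ be their dyadic cells of generation $n$. For large $n$ these cells are disjoint, and $A_l=B_l$ has measure strictly between $0$ and $1$ for $l\ne j$. Define
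$$\alpha=\frac{1_A}{\nu(A)},\qquad\beta=\frac{1_B}{\nu(B)},\qquad\gamma=\prod_{l\in S\setminus j}1_{A_l},$$
$$y=\Big(\frac{1_{A_j}}{\nu_j(A_j)}-\frac{1_{B_j}}{\nu_j(B_j)}\Big)\prod_{l\in S\setminus j}\Big(\frac{1_{A_l}}{\nu_l(A_l)}-\frac{1-1_{A_l}}{1-\nu_l(A_l)}\Big).$$
Each factor of $y$ is centered, so $y\perp\mathcal L_S$. We also have $y\gamma=\alpha-\beta$ and $y1_A=\alpha$.

The function
$$z_0(x_i)=\frac{w_R(\mathbf a,x_i)}{m(\mathbf a)}-\frac{w_R(\mathbf b,x_i)}{m(\mathbf b)}$$
is bounded and centered. Choose a centered function $z(x_i)$ that is nonzero almost everywhere and satisfies $\|z-z_0\|_\infty\le1/n$. One can take $z=z_0+\varepsilon\zeta$ with $\zeta$ bounded, centered and nowhere zero, avoiding countably many values of $\varepsilon$.

We have $y/w_S\in H_S$ and $yz/w_R\in H_R$. These two functions are therefore the components of their sum. Joint purity and Lemma 2 give a weight $w'\in W_\kappa$ under which both are orthogonal to their lower-order effects. Put $\sigma=w'/w_R$. Testing the first component against $\gamma$, and the second against $\gamma\,\theta(x_i)$ and $1_A$, gives
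$$\mathbb E\big[w'(\alpha-\beta)/w_S\big]=0,\qquad\mathbb E[\sigma(\alpha-\beta)z\theta]=0,\qquad\mathbb E[\sigma\alpha z]=0\tag{5}$$
for every bounded $\theta$.

Let $p_A=\mathbb E[w'\alpha]\ge1$ and $p_B=\mathbb E[w'\beta]$. By regularity, the first identity in (5) implies
$$\frac{p_A}{w_S(\mathbf a)}-\frac{p_B}{w_S(\mathbf b)}=o(1)\qquad(n\to\infty).\tag{6}$$
Since $z\ne0$ almost everywhere, the second identity says that $\mathbb E[\sigma\alpha\mid X_i]=\mathbb E[\sigma\beta\mid X_i]$. Call this function $r$. It is nonnegative, $\mathbb E[r]\le p_A$, and $\mathbb E[rz]=0$ by the third identity. Regularity also gives
$$p_A=\mathbb E[r\,w_R(\mathbf a,X_i)]+o(1),\qquad p_B=\mathbb E[r\,w_R(\mathbf b,X_i)]+o(1).$$
Therefore
$$\Big|\frac{p_A}{m(\mathbf a)}-\frac{p_B}{m(\mathbf b)}\Big|\le\big|\mathbb E[r(z_0-z)]\big|+o(1)\le\frac{p_A}{n}+o(1).\tag{7}$$

Divide (6) and (7) by $p_A$. The ratio $p_B/p_A$ then converges both to $w_S(\mathbf b)/w_S(\mathbf a)$ and to $m(\mathbf b)/m(\mathbf a)$. So $m/w_S$ is almost surely unchanged when any one coordinate is resampled, and it is constant.

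On a finite domain, the $o(1)$ terms vanish for large $n$, so no bound on $w'$ is needed. Proposition 3 supplies the common constant for part 2. The constant in the hypotheses may then depend on $f$. ∎

**Proof of Corollary 8.** The functional $P_{[d]}=g_\emptyset$ is bounded and positive, and it fixes constants. Hence $\mu(A)=P_{[d]}1_A$ is a probability measure.

Let $A$ be an event determined by $X_T$, and $B$ an event determined by $X_{\overline T}$. Minimality gives $P_T1_A=\mu(A)$ and $P_T1_B=1_B$. Positivity gives $0\le P_T(1_A1_B)\le1_B$, and similarly for the complement of $B$. These two images add up to $\mu(A)$, so
$$P_T(1_A1_B)=\mu(A)1_B.$$
Idempotence gives $P_{[d]}P_T=P_{[d]}$, and therefore $\mu(A\cap B)=\mu(A)\mu(B)$. Thus $\mu$ is a product measure.

For $T=\{i\}$ we have $g_i(1_A)=1_A-\mu(A)$. By (2), $\mu_i$ is proportional to $w_i\nu_i$. Integrating out $X_T$ under $\mu$ is therefore a bounded operator on $\mathcal F$. It agrees with $P_T$ on the functions $1_A1_B$, whose span is dense, so the two operators are equal. ∎

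### A.5 Interaction Indices

**Proof of Theorem 9.** A constrained least squares fit is linear and efficient, and it is pure by Lemma 2.

For the converse, put $V=V_k$ and let $H\subseteq\mathbb R^{\mathcal C}$ be the space of residuals. Applying $Q$ to the games with $v(N)=0$ shows that $V+H=\mathbb R^{\mathcal C}$. We use Proposition 3 and Lemma 11, with the uniform measure on $\mathcal C$. They show that $H$ and $Y=V^\perp$ have the same sign patterns, and so do $U=H^\perp$ and $V$. We must find $w>0$ with $wH\perp V$.

*The case $k=1$.* Here $V$ consists of the functions $T\mapsto c(T)=\sum_{i\in T}c_i$ with $c(N)=0$. The indicator of the singletons lies in $Y$. So some $h\in H$ is positive on the singletons and zero elsewhere.

For $u\in U$, put $c_i=u(i)h(i)$. These numbers sum to zero. If they all vanish, then the element of $V$ with the signs of $u$ is zero, and so is $u$. Since $\dim U=d-1$, the map $u\mapsto c$ is a bijection onto the zero-sum vectors.

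Fix $T\in\mathcal C$. If $c$ vanishes on $T$ or on $\overline T$, then comparing signs with $V$ gives $u(T)=0$. Such vectors span the zero-sum vectors with $c(T)=0$. Hence $u(T)=w(T)c(T)$ for a number $w(T)$ that does not depend on $u$. Taking $c=e_i-e_j$ with $i\in T$ and $j\notin T$ shows that $w(T)>0$. Thus $U=wV$, as required.

*The case $k=d-1$.* Here $Y$ is spanned by the alternating vector $y(T)=(-1)^{|T|}$, and $H$ by a vector $h$ with the same signs. Take $w=y/h$.

*The case $2\le k\le d-2$.* For $D\subseteq\mathcal C$, let $H(D)$ and $Y(D)$ be the subspaces of vectors supported in $D$. They have the same dimension, because the dimension of a space is the length of its longest chain of nonempty supports. Put $D_R=\{T\in\mathcal C:T\subseteq R\}$, and write
$$Y_R=Y(D_R),\qquad Y_{<R}=\sum_{T\subsetneq R}Y_T.$$
Define $H_R$ and $H_{<R}$ in the same way.

For $B\subseteq R$ with $|R\setminus B|=k+1$, let $y_{B,R}(T)=(-1)^{|R\setminus T|}$ if $B\subseteq T\subseteq R$, and let it be zero otherwise. This vector represents a discrete derivative of order $k+1$. It therefore lies in $Y$, and for $R\ne N$ it is orthogonal to all of $\mathcal G_k$.

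For $R\ne N$, we obtain a basis of $Y_R$ by choosing one vector $y_{B,T}$ for each $T\subseteq R$ with $|T|>k$. These vectors are independent by triangularity. To see that they span, subtract them from $y\in Y_R$, from large sets to small, until $y$ is supported on sets of size at most $k$. If $A$ were maximal in the remaining support, then testing against $v_A-v_j\in V$ with $j\notin R$ would give $y(A)=0$.

In particular, $Y_{<R}\perp\mathcal G_k$ for every $R$. Moreover,
$$\dim Y_R\le\dim Y_{<R}+1.\tag{8}$$
This also holds for $R=N$, since $\dim Y$ equals the number of subsets of $N$ of size greater than $k$.

*Step 1: coalitions of size at most $k+1$.* For $|R|=k+1$, choose $h_R\in H$ with the signs of $y_{\emptyset,R}$. Put $w_R=y_{\emptyset,R}/h_R>0$ on $D_R$.

Let $R$ and $R'$ differ by one exchange, with $R\setminus R'=\{i\}$ and $R'\setminus R=\{j\}$. The argument above, with the test function $v_A-v_{\{i,j\}}$, shows that $Y(D_R\cup D_{R'})$ is spanned by $y_{\emptyset,R}$ and $y_{\emptyset,R'}$. Hence $H(D_R\cup D_{R'})$ is spanned by $h_R$ and $h_{R'}$.

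The nonzero vector $y_{\emptyset,R}-y_{\emptyset,R'}$ vanishes on $D_{R\cap R'}$. Some nonzero combination of $h_R$ and $h_{R'}$ must therefore vanish there too. It follows that $w_R/w_{R'}$ is constant on $D_{R\cap R'}$.

The $(k+1)$-sets that contain a given set are connected by exchanges. So $w_R(i)/w_R(j)$ is the same for all $R$ containing $i$ and $j$. Any three players lie in a common $R$, so these ratios have the form $w(i)/w(j)$ with $w>0$. Rescale each $h_R$ so that $w_R=w$ on singletons. The functions $w_R$ then agree on their overlaps. They define $w$ on all coalitions of size at most $k+1$, and $wH_R=Y_R$ for all $|R|\le k+1$.

*Step 2: larger coalitions.* Let $|R|\ge k+2$. Assume by induction that $w$ is defined on the nonempty proper subsets of $R$, and that $wH_T=Y_T$ for all $T\subsetneq R$. For $h\in H_R$, define a functional on $\mathcal G_k$ by
$$\Lambda_h(\ell)=\sum_{\emptyset\ne T\subsetneq R}w(T)h(T)\ell(T).$$
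It is zero for $h\in H_{<R}$, because $wH_{<R}=Y_{<R}$. By (8), the functionals $\Lambda_h$ span a space of dimension at most one.

For each $i\in R$, choose $B\subseteq R$ with $i\in B$ and $|R\setminus B|=k+1$. Let $h_i\in H_R$ have the signs of $y_{B,R}$, and put $I=\{T:B\subseteq T\subsetneq R\}$. The games $v_i$ and $v_A$, for $\emptyset\ne A\subsetneq R\setminus B$, restrict to a basis of $\mathbb R^I$. So no nonzero vector supported on $I$ is orthogonal to $\mathcal G_k$. In particular, $\Lambda_{h_i}\ne0$.

Every $\Lambda_h$ is thus a multiple of each $\Lambda_{h_i}$. The functional $\Lambda_{h_i}$ involves only sets that contain $i$. Hence
$$\Lambda_h(v_A)=\Lambda_h(v_{A\cup i})\qquad\text{for all }i\in R\text{ and }1\le|A|<k.$$
Since $k\ge2$, it follows that $\Lambda_h(v_A)$ is the same for all nonempty $A\subseteq R$ of size at most $k$. It is zero for $A\not\subseteq R$. Therefore
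$$\Lambda_h(\ell)=c_h\,\ell(R)$$
for some number $c_h$.

If $R\ne N$, take $h=h_i$ for one $i$ and define $w(R)=-c_h/h(R)$. Then $wh\perp\mathcal G_k$. The vector $wh-w(R)h(R)\,y_{B,R}$ is also orthogonal to $\mathcal G_k$, and it is supported on $I$, so it is zero. Comparing signs on $I$ gives $w(R)>0$. By (8), $wH_R=Y_R$, and the induction continues.

If $R=N$, then $\Lambda_h$ vanishes on $V$ for every $h\in H$. This is the required relation $wH\perp V$. ∎

**Proof of Corollary 10.** Faith-Shap is pure by Theorem 9. Conversely, let a pure index satisfy the four axioms, and take $w$ from Theorem 9. It remains to identify this weight, as in the characterization of Tsai et al. (2023). We include the calculation for completeness.

By Anonymity, the relation $wH\perp V_k$ is preserved when $w$ is averaged over permutations. We may thus assume that $w(T)=w_{|T|}$. Let $N'=[d-1]$, and define $\mathcal C'$ and $V_k'$ for this set of players. For $T\in\mathcal C'$ of size $t$, put
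$$w'(T)=w_t+w_{t+1},\qquad p(T)=w_{t+1}/w'(T).$$

Consider the games with $v(N)=0$ that do not depend on player $d$. By the Null axiom, their residuals do not depend on $d$ either. These residuals form a space $H'\subseteq\mathbb R^{\mathcal C'}$ with $H'+V'_k=\mathbb R^{\mathcal C'}$. For $h\in H'$ and $\ell\in V_k$, the relation $wh\perp\ell$ reads
$$\sum_{T\in\mathcal C'}w'(T)h(T)\bar\ell(T)=0,\qquad\text{where }\ \bar\ell(T)=(1-p(T))\ell(T)+p(T)\ell(T\cup d).$$
Taking $\ell$ independent of $d$ shows that $H'$ is the $w'$-orthogonal complement of $V'_k$. Hence $\bar\ell\in V'_k$ for every $\ell\in V_k$.

Set $p(\emptyset)=0$ and $p(N')=1$. Take $\ell=(v_d-v_1)q$, where $q$ is any polynomial of degree at most $k-1$ on the cube $2^{N'}$. Then $\bar\ell=(p-v_1)q$, and this expression vanishes at $\emptyset$ and $N'$. So $pq$ has degree at most $k$ on the whole cube. In particular, $p$ has degree at most $k$.

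Suppose that the Fourier expansion of $p$ contains a character $\chi_A$ with $2\le|A|\le k$. Since $d-1\ge k+1$, we can choose $B\subseteq N'\setminus A$ of size $k+1-|A|$. Then $p\chi_B$ has degree greater than $k$, a contradiction.

So $p$ is affine, and symmetry gives $p(T)=t/(d-1)$. This means that $w_{t+1}/w_t=t/(d-1-t)$, and hence $w_t\propto(t-1)!\,(d-t-1)!$. ∎
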